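# Majority-Vote Tuning of Geometric MCP Paths in 1-Bit Compressive Sensing Needs $k^{(1+o(1))k}\log p$ Measurements in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several least-squares decoders for 1-bit compressive sensing select the regularization parameter by voting for the most frequent support size along a geometric grid. We determine the worst-case accuracy of this rule for paths of sparse stationary points of the minimax concave penalty (MCP) and related penalties. Let the signal be $k$-sparse in $\mathbb R^p$, take $n\le p$ Gaussian measurements with well-conditioned covariance, and let $N=n/\log p\to\infty$. For fixed $k\ge2$, the error can be of order $N^{-1/(2k)}$, although the same path contains a point with error $O(\sqrt{k/N})$. If $k\ge(1+\delta)\log N/\log\log N$, the selected point can be asymptotically orthogonal to the signal. Both results are sharp for a class of covariances that includes the identity and autoregressive matrices, provided that the path reaches the noise level and the last point of the elected size is used. For identity covariance, fixed $k$ and a smaller cap on the support size, we also find the exact error constant of voting on power grids followed by refitting.

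**Keywords:** 1-bit compressive sensing; minimax concave penalty; majority vote; lower bound

**MSC:** 62J07; 94A12; 65F22

## 1. Introduction

When only the signs of measurements are stored, a decoder rarely knows the sparsity, the noise level or the rate of sign flips. It must tune itself from the data, so its accuracy depends on the tuning rule as well as on the objective function.

Boufounos and Baraniuk [1] introduced 1-bit compressive sensing (CS). Plan and Vershynin [2] showed that constrained least squares recovers the direction of a signal from nonlinear Gaussian measurements. Huang et al. [3] used the $\ell_1$ penalty under noise, sign flips and unknown covariance, and Fan et al. [4] considered $\ell_q$ constraints. Jia and Zhu [5] combined least squares with the MCP [6]. For a prescribed parameter $\lambda$ and under a null consistency condition, they gave the sample complexity $O(k\delta^{-2}\log p)$ for accuracy $\delta$.

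The data-driven method of [5] does not use this prescribed parameter. It computes solutions along a geometric grid and elects the support size that occurs most often. This rule was proposed in [3], and Shi et al. [7] used it for MCP and SCAD regression. Refs. [3,5] output the first point of the elected size, whereas Ref. [7] outputs the last. The evidence for the rule is numerical, and we know of no error bound for it. Huang et al. [8] prove guarantees for the path itself, and Kim et al. [9] treat information criteria.

The vote is related to rules that maximize a ratio of consecutive ordered statistics [10,11]. Lam and Yao [10] observed that such a rule may detect only the strongest of several factors. Our construction is a many-scale form of that effect. Our estimates for individual stationary points use techniques familiar from Zhang and Zhang [12] and Loh and Wainwright [13].

In this paper, we prove matching lower and upper bounds for the vote. Under the assumptions below, it replaces $\delta^{-2}$ by $\delta^{-2k}$ when $k$ is fixed, and it replaces $k$ by $k^{(1+o(1))k}$ when $\delta$ is fixed. The lower bound holds even without noise and sign flips, and refitting on the selected support does not remove it.

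Section 2 gives the notation and the probabilistic estimates. Section 3 proves the two bounds and relates them to the Newton-type algorithm. Section 4 treats power-law signals and power grids. Section 5 concludes.

## 2. Preliminaries

We consider the model of [3,5],

$$y=f\odot\operatorname{sign}(Ax+b).\tag{1}$$

The rows of $A\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$, and $b\sim\mathcal N(0,\epsilon^2I)$. The entries of $f$ are i.i.d. signs with $P(f_i=1)=\eta$, and $A,b,f$ are independent. We normalize $x^t\Sigma x=1$. Least squares estimates

$$\theta=\alpha x,\qquad \alpha=(2\eta-1)\sqrt{\frac{2}{\pi(1+\epsilon^2)}}.$$

For a fixed $\zeta>1$, the MCP problem is

$$\min_u\ \frac1{2n}\|Au-y\|_2^2+\sum_{j=1}^p\int_0^{|u_j|}(\lambda-t/\zeta)_+\,dt.\tag{2}$$

Put

$$N=\frac n{\log p},\qquad \tau=N^{-1/2},\qquad M=\lfloor N\rfloor,\qquad \tau_s=\sqrt{\frac{\log(ep/s)}n}.$$

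Here $M$ is the cap on the support size used in [3,5,7]. Note that $\tau_s$ decreases and $\sqrt s\,\tau_s$ increases in $s\le p$. Let $\xi=y-A\theta$, $g=A^t\xi/n$ and $G=A^tA/n$. The dual variable of $u$ is

$$d=d(u)=A^t(y-Au)/n=g-G(u-\theta).$$

Subvectors are extended by zeros when needed. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

**Assumption 1.** *The numbers $\epsilon\ge0$, $\eta\ne1/2$ and $\kappa\ge1$ are fixed, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The signal is supported in a set $S$ of size $k\ge2$. Moreover, $p\ge n\to\infty$ and $k\tau\to0$.*

We also fix $K\ge1$ and $\beta\in(0,1)$, and put $h=\log(1/\beta)$. Positive constants $c,C$ depend only on the fixed parameters, and never on $k,n,p$. "With high probability" (w.h.p.) means with probability tending to one, uniformly in $x$ and $\Sigma$. With $a=\|\theta\|_\infty$, we have

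$$c\le\|\theta\|_2\le C,\qquad c/\sqrt k\le a\le C,\qquad a/\tau\to\infty.$$

**Definition 1.** *Consider the following conditions on a vector $u$ of size $\|u\|_0\le M$:*

- *(A1) $\|d\|_\infty\le K\lambda$;*
- *(A2) if $u_j\neq0$, then $u_jd_j\ge0$ and $|u_j+d_j|\ge\lambda/K$;*
- *(A3) if $|u_j|>K\lambda$, then $d_j=0$.*

*We call $u$ admissible at level $\lambda$ if it satisfies (A1) and (A2), and also (A3) when $\Sigma\ne I$.*

Every $M$-sparse stationary point of (2) satisfies all three conditions with $K=\zeta$. Other examples are given in Section 3.3.

**Definition 2.** *A path is any sequence $u^1,\dots,u^T$, possibly chosen using the data, such that $u^l$ is admissible at $\lambda_l=\lambda_0\beta^l$, where $\lambda_0\ge\|A^ty/n\|_\infty$. It is complete if $\lambda_T\le K\tau$. Each nonzero $u^l$ casts one vote for its size. A size with the most votes is elected, with ties broken arbitrarily.*

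**Definition 3.** *The set $S$ is regular if $\|\Sigma_{[p],S}\|_\infty\le3\kappa$ and $\|(\Sigma_{HH})^{-1}\|_\infty\le3\kappa$ for all $H\subseteq S$.*

**Lemma 1.** *If $p>16\kappa^8k^5$, then a regular set of size $k$ exists. If $\Sigma_{ij}=\mu^{|i-j|}$ with $0\le\mu<1$, then every set is regular for $\kappa=(1+\mu)/(1-\mu)$.*

**Proof.** Let $J_i=\{j:|\Sigma_{ij}|>1/(2\kappa k)\}$. Then $i\in J_i$, and $|J_i|\le4\kappa^4k^2$ because each row has Euclidean norm at most $\kappa$. Choose $k$ indices greedily so that their sets $J_i$ are disjoint. This is possible because each choice excludes at most $16\kappa^8k^4$ indices.

Each row of $\Sigma_{[p],S}$ then has at most one entry above $1/(2\kappa k)$ in modulus. Also, $\Sigma_{HH}$ is diagonally dominant with margin $1/(2\kappa)$. Both bounds follow.

In the second case, the spectrum lies in $[1/\kappa,\kappa]$ and the row sums are at most $\kappa$. By the Markov property, $(\Sigma_{HH})^{-1}$ is tridiagonal, and its entries are bounded by $\kappa$. □

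For an $m\times s$ standard Gaussian matrix $X$, we use the bounds

$$P(\|X\|_2>\sqrt m+\sqrt s+t)\le e^{-t^2/2},\qquad P(s_{\min}(X)\le\delta\sqrt m)\le(2e\delta)^{m/2}.\tag{3}$$

The second requires $s\le m/2$. See [14] and [15, Proposition A.3]; for $s=1$, the second is a chi-square tail bound.

**Lemma 2.** *Under Assumption 1, the following hold w.h.p.:*

*(a) the spectrum of $G_{JJ}$ lies in $[c,C]$ whenever $|J|\le2M$;*

*(b) $\max_{i,j}|G_{ij}-\Sigma_{ij}|\le C\tau$;*

*(c) $\|g_J\|_2\le C\sqrt s\,\tau_s$ whenever $|J|\le s\le2M$;*

*(d) $\|d(u)\|_\infty\ge c\,\tau_{\ell+k}$ for every $u$ of size $\ell\le M$.*

**Proof.** There are at most $p^{2M}\le e^{2n}$ sets of size $2M$. Hence (a) follows from (3) with $t=3\sqrt n$ and a small constant $\delta$. Part (b) follows from Bernstein's inequality.

For (c), write $A=(Ax)(\Sigma x)^t+Z$, where $Z$ is independent of $(Ax,y)$. Then

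$$g=\Sigma x\,\langle Ax,\xi\rangle/n+Z^t\xi/n.$$

Since $E[(Ax)_i\xi_i]=0$, the first term has norm $O_P(n^{-1/2})=o_P(\tau_1)$. Also, $\|\xi\|_2^2/n\to1-\alpha^2\in(1/3,1]$ in probability. Thus, w.h.p., the second term is conditionally Gaussian with covariance at most $(2\kappa/n)I$. Apply (3) with $t=2\sqrt{s\log(ep/s)}$ and sum over all sets of each size $s\le 2M$.

For (d), we first show that, w.h.p.,

$$\|y-Au\|_2\ge c\sqrt n\quad\text{for all }M\text{-sparse }u.\tag{4}$$

Let $y'$ be the component of $y$ orthogonal to the columns of $A_S$. By (a) and (c),

$$\|y'\|_2^2=\|\xi\|_2^2-n\,g_S^t(G_{SS})^{-1}g_S\ge n/3.$$

Fix $J\supseteq S$ of size $2M$ and condition on $(A_S,y)$. The projections of the other columns of $A_J$ span a uniformly distributed subspace of $(\operatorname{span}A_S)^\perp$. Hence $\operatorname{dist}(y,\operatorname{span}A_J)/\|y'\|_2$ has the law of $\|X'\|_2/\|X\|_2$, where $X\sim\mathcal N(0,I_{n-k})$ and $X'$ consists of $n-2M$ of its entries. By (3), this ratio is below a suitable constant with probability at most $e^{-3n}$. A union bound gives (4).

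Next, fix $J\supseteq S$ of size $s\le2M$. Put $\rho=p/s\ge\frac12\log p$ and $t=\sqrt{\log\rho}$. Gaussian regression gives $A_{J^c}=A_JP+Z$ with $\|P\|_2\le\kappa^2$. Here $Z$ is independent of $(A_J,y)$, and its row covariance has spectrum in $[1/\kappa,\kappa]$. Condition on $(A_J,y)$ and let $E_J=\operatorname{span}(A_J,y)$.

For a fixed unit vector $r\in E_J$, the vector $Z^tr$ is distributed as $\mathcal N(0,I/\kappa)$ plus an independent vector. Given the latter, its entries exceed $t/\sqrt\kappa$ in modulus independently, each with probability at least $\rho^{-2/3}$ for large $n$. By Chernoff's bound, at least $s\rho^{1/3}/4$ entries do so, except with probability $\exp(-s\rho^{1/3}/16)$.

Apply this to a $\rho^{-1/2}$-net of the unit sphere of $E_J$. By (3), the norm of $Z^t$ on $E_J$ is at most $3\sqrt{\kappa p}$, except with probability $e^{-p/2}$. Passing from a unit vector to its nearest net point then changes at most $36\kappa^2s/t^2\le s$ entries by more than $t/(2\sqrt\kappa)$. The total failure probability over all $J$ is at most

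$$\sum_{s\le2M}(e\rho)^s\left[(3\sqrt\rho)^{s+1}e^{-s\rho^{1/3}/16}+e^{-p/2}\right]\to0.$$

Therefore, w.h.p., for all such $J$ and all nonzero $r\in E_J$, more than $s$ entries of $Z^tr$ exceed $t\|r\|_2/(2\sqrt\kappa)$ in modulus.

Take $J=S\cup\operatorname{supp}u$ and $r=y-Au$. Then $Z^tr/n=d_{J^c}-P^td_J$ and $\|P^td_J\|_2\le\kappa^2\sqrt s\,\|d\|_\infty$. So at most $s$ entries of $Z^tr/n$ exceed $(1+\kappa^2)\|d\|_\infty$ in modulus. Comparing the two counts and using (4) gives $\|d\|_\infty\ge c\tau_s\ge c\tau_{\ell+k}$. □

From now on, Assumption 1 is in force, $n$ is large, and we work on the event of Lemma 2.

## 3. The Least-Squares Approach with the Majority Vote

### 3.1. Support Sizes Along a Path

We first control the part of the path that fits noise.

**Lemma 3.** *Let $u$ be admissible at $\lambda$ and have size $\ell$. Then*

$$\lambda\ge c\tau_{\ell+k},\qquad \|u-\theta\|_2\le C\lambda\sqrt{\ell+k}.$$

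*Moreover, there is a constant $C_1$ such that $\ell>C_1k$ implies $\lambda\le C\tau_{\ell+k}$.*

**Proof.** The first bound follows from (A1) and Lemma 2(d). Put $\Delta=u-\theta$, so that $\Delta^tG\Delta=\langle\Delta,g\rangle-\langle\Delta,d\rangle$. By (A2), $\Delta_jd_j\ge0$ off $S$. Hence

$$\|\Delta\|_2\le C\big(\lambda\sqrt k+\tau_{\ell+k}\sqrt{\ell+k}\big),\tag{5}$$

which gives the second bound. On $\operatorname{supp}(u)\setminus S$, we have $|(\Delta+g-G\Delta)_j|=|u_j+d_j|\ge\lambda/K$. Taking Euclidean norms on this set gives

$$\lambda\sqrt{(\ell-k)_+}\le C\big(\lambda\sqrt k+\tau_{\ell+k}\sqrt{\ell+k}\big).\tag{6}$$

If $\ell>C_1k$ with $C_1$ large, the first term on the right can be absorbed. □

When $\Sigma=I$, we have $u+d-\theta-g=(I-G)\Delta$. Lemmas 2(b) and 3 then give

$$\|u+d-\theta-g\|_\infty\le C\tau(\ell+k)\lambda.\tag{7}$$

**Lemma 4.** *Let $S$ be regular. There is a constant $R\ge4K$ with the following property. Let $u$ be admissible at $\lambda\ge R\tau$ and have size $\ell$, and put*

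$$B=\{j:|\theta_j|>R\lambda\},\qquad W=\{j:\lambda/R\le|\theta_j|\le R\lambda\}.$$

*Then $\ell\le C_1k$ and*

$$\big|\ell-|B|\big|\le C|W|.\tag{8}$$

*If (A3) holds, then also*

$$\|u-\theta\|_2\le C\big(\tau\sqrt k+\|\theta_{B^c}\|_2\big).\tag{9}$$

**Proof.** Until $R$ is fixed, constants do not depend on it. For large $R$, Lemma 3 gives $\ell\le C_1k$. Write $U=\operatorname{supp}u$ and $H=B\cup W$.

If $\Sigma=I$, then (7) gives $\|u+d-\theta\|_\infty\le C\lambda/R+o(\lambda)$. For large $R$, (A1) and (A2) force $B\subseteq U\subseteq H$, which proves (8).

Now assume (A3). Regularity, Lemma 2(b) and $k\tau\to0$ give

$$\|G_{[p],S}\|_\infty\le C,\qquad \|(G_{JJ})^{-1}\|_\infty\le C\quad(J\subseteq S).\tag{10}$$

Put $g'=g+G\theta_{S\setminus H}$, so that $\|g'\|_\infty\le C\lambda/R$. The least-squares fit on $H$ is $u^\circ=\theta_H+(G_{HH})^{-1}g'_H$. Its dual variable $d^\circ=g'-G(u^\circ-\theta_H)$ vanishes on $H$. By (10),

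$$\|u^\circ-\theta_H\|_\infty+\|d^\circ\|_\infty\le C\lambda/R.$$

Let $v=u-u^\circ$ and $F=U\setminus H$. Then $v^tGv=\langle v,d^\circ\rangle-\langle v,d\rangle$, and $v_jd_j\ge0$ on $F$. If $j\in B$ and $d_j\ne0$, then (A3) gives $|v_j|\ge R\lambda/2$, so $|v_jd_j|\le2Kv_j^2/R$. Using (A1) on $W$, we obtain

$$c\|v\|_2^2\le C\lambda\big(\sqrt{|F|}/R+\sqrt{|W|}\big)\|v\|_2+\frac{2K}R\|v\|_2^2.$$

For large $R$, this gives $\|v\|_2\le C\lambda(\sqrt{|F|}/R+\sqrt{|W|})$. By (A2),

$$\lambda\sqrt{|F|}/K\le\|(v+d^\circ-Gv)_F\|_2\le C\lambda\big(\sqrt{|F|}/R+\sqrt{|W|}\big).$$

Fix $R$ large. Then $|F|\le C|W|$ and $\|v\|_2\le C\lambda\sqrt{|W|}$. Each $j\in B\setminus U$ has $|v_j|\ge R\lambda/2$, so $|B\setminus U|\le C|W|$. This proves (8).

Finally, $\lambda\sqrt{|W|}\le R\|\theta_W\|_2$ and $\|u^\circ-\theta\|_2\le C(\tau\sqrt k+\|\theta_{S\setminus H}\|_2)$, which give (9). □

We call the nonzero values $|\theta_j|$ the *magnitudes*. The *length* of an interval $(\lambda',\lambda'')$ means $\log(\lambda''/\lambda')$.

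**Lemma 5.** *Let $S$ be regular. Every path has the following properties.*

*(a) $\lambda_0\ge ca$, and all points at levels above $Ra$ are zero.*

*(b) No size receives more than $C$ votes from levels below $R\tau$.*

*(c) If $(\lambda',\lambda'')\subseteq[\tau,a]$ contains no magnitude, then all levels in $(R\lambda',\lambda''/R)$ vote for $\#\{j:|\theta_j|\ge\lambda''\}$. If $\lambda_T\le R\lambda'$, there are at least $h^{-1}\log(\lambda''/\lambda')-C$ such levels.*

**Proof.** By (10), $\|A^ty/n\|_\infty\ge\|G_{SS}\theta_S\|_\infty-C\tau\ge ca$. The rest of (a), and (c), follow from (8) with $W=\emptyset$.

For (b), Lemma 3 confines these votes to $[c\tau,R\tau]$ if $\ell\le C_1k$, since then $\ell+k\le\sqrt p$. Otherwise it confines them to $[c\tau_{\ell+k},C\tau_{\ell+k}]$. □

### 3.2. The Worst-Case Error

Define

$$\Psi=\max_{1\le s\le k-1}\sqrt s\;\tau^{1/(k-s+1)}.$$

Up to absolute constants,

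$$\Psi\asymp N^{-1/(2k)}\min\left\{\sqrt k,\ 1+\frac k{\sqrt{\log N}}\right\}.\tag{11}$$

Indeed, with $t=\log(1/\tau)$, the $s$th term equals

$$\tau^{1/k}\sqrt s\,\exp\left(-\frac{t(s-1)}{k(k-s+1)}\right).$$

The upper bound follows from $\sqrt s\,e^{-t(s-1)/k^2}\le\min\{\sqrt k,1+k/\sqrt t\}$. For the lower bound, take $s=1+\lfloor\min\{k/2-1,k^2/t\}\rfloor$, for which the exponential is at least $e^{-2}$.

Let $\angle(u,x)\in[0,\pi/2]$ be the angle between the lines through $u$ and $x$.

**Theorem 1.** *Let Assumption 1 hold and let $S$ be regular. There is a deterministic signal supported on $S$ for which, w.h.p., every path with $\lambda_T\le c_0\|\theta\|_\infty$ elects size one. Here $c_0>0$ is a constant, so all complete paths are included. Every nonzero 1-sparse vector $u$ satisfies*

$$\tan\angle(u,x)\ge c\Psi.$$

*In particular, this bound holds for every point of the elected size and every refit on its support.*

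**Proof.** Let $s$ attain the maximum in $\Psi$, and put $m=k-s+1\ge2$ and $q=R^{-3}\tau^{1/m}$. For a constant $L\ge1$ chosen below, set $a_i=aq^i/L$. Give $\theta$ the $k$ magnitudes

$$a,\qquad\underbrace{a_1,\dots,a_1}_{s\text{ times}},\qquad a_2,\dots,a_{m-1},$$

where $a$ is determined by the normalization. The block of size $s$ produces the error. The smaller entries divide the remaining votes among different sizes.

Since $a\ge c/\sqrt k$ and $m\ge2$, we have $a_1/\tau\ge c/(L\sqrt{k\tau})\to\infty$.

Suppose first that $\lambda_T\le Ra_1$. By Lemma 5(c), size one receives at least

$$h^{-1}\log(L/q)-C\tag{12}$$

votes. All constants in this count and the next are independent of $L$.

Fix a size $\ell\ge2$. By Lemma 5, it receives at most $C$ votes from levels below $R\tau$. It also receives at most $C$ votes from levels $\lambda\ge a_1/R$, since these must lie within a factor $R$ of $a$ or $a_1$. At every other level, $|W|\le1$, because $1/q>R^2$. There are two cases.

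If $W=\{j\}$, then (8) leaves at most $C$ possible values of $|B|$. Each value determines $j$, and each $j$ accounts for at most $C$ levels.

If $W=\emptyset$, then $|B|=\ell$. This confines $\lambda$ to a single one of the intervals $(a_{i+1},a_i)$ or $(\tau,a_{m-1})$. Each has length at most $\log(1/q)+C$, because $a\le C$ and $q^m\le\tau$.

Thus $\ell$ receives at most $h^{-1}\log(1/q)+C$ votes. This is less than (12) for a large constant $L$.

If instead $Ra_1<\lambda_T\le c_0a$, then size one receives at least $h^{-1}\log(1/c_0)-C$ votes, and every other size at most $C$. Size one again wins if $c_0$ is small.

Finally, a 1-sparse vector has $\tan\angle(u,x)\ge\sqrt s\,a_1/a=\Psi/(LR^3)$. □

The version of the rule in [7] attains this bound.

**Theorem 2.** *Let Assumption 1 hold, and let $x$ be any signal supported in a regular set $S$. W.h.p., on every complete path satisfying (A3), the last point $\hat u$ of the elected size obeys*

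$$\|\hat u-\theta\|_2\le C\Psi,\qquad\text{and hence}\qquad\sin\angle(\hat u,x)\le C\Psi.$$

**Proof.** Let $V$ be $h$ times the winning number of votes. By Lemma 5(c), every subinterval of $[\tau,a]$ containing no magnitude has length at most $V+C$.

Suppose that an interval of length one contains $s\ge1$ magnitudes, counted with multiplicity. Remove this interval and the other magnitudes from $[\tau,a]$. Since $a$ is itself a magnitude, at most $m=k-s+1$ intervals remain. Thus $\log(a/\tau)\le1+m(V+C)$, and so

$$\sqrt s\,ae^{-V}\le C\sqrt s\,a^{1-1/m}\tau^{1/m}\le C\Psi.$$

For $s=k$, the last step uses $\sqrt k\,\tau\le\sqrt{(k-1)\tau}\le\Psi$. This bounds the number of magnitudes in any interval of length one. Summing over the intervals $(te^{-i-1},te^{-i}]$, $i\ge0$, gives, for every $t>0$,

$$\Big(\sum_{|\theta_j|\le t}\theta_j^2\Big)^{1/2}\le C\,\frac{t\,e^V}{a}\,\Psi.\tag{13}$$

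Let $\hat\lambda$ and $\hat\ell$ be the level and the size of $\hat u$. All votes are cast at levels at most $Ra$, so $\hat\lambda\le Cae^{-V}$.

If $\hat\lambda\ge R\tau$, apply (9), and then (13) with $t=R\hat\lambda$.

If $\hat\lambda<R\tau$ and $\hat\ell\le C_1k$, Lemma 3 bounds the error by $C\tau\sqrt k\le C\Psi$.

If $\hat\lambda<R\tau$ and $\hat\ell>C_1k$, Lemma 3 gives $V\le C$. Then (13) with $t=a$ shows that $\Psi\ge c$, while Lemma 3 bounds the error by $C\tau\sqrt M\le C$. □

Consequently, when all supports are regular, the worst-case sine of the angle for this rule is of order $\min\{1,\Psi\}$.

**Corollary 1.** *Under Assumption 1, consider complete paths satisfying (A3). Fix $\delta\in(0,1)$ and put $k_*=\log N/\log\log N$. Each statement below holds w.h.p.*

*(a) For fixed $k$, some $k$-sparse signal has $\sin\angle(u,x)\ge cN^{-1/(2k)}$ for every point $u$ of the elected size.*

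*(b) If $k\ge(1+\delta)k_*$, some $k$-sparse signal has $\angle(u,x)=\pi/2-o(1)$ for every such $u$.*

*(c) If all supports are regular, the last point of the elected size has angle $O(N^{-1/(2k)})$ for fixed $k$, and angle $o(1)$ for $k\le(1-\delta)k_*$, for every $k$-sparse signal.*

**Proof.** For (b), use only $k'=\lceil(1+\delta)k_*\rceil$ nonzero entries. Since $p\ge N$, Lemma 1 supplies a regular support in both (a) and (b). At sparsity $k'$, (11) gives

$$\Psi^2\ge c\,\frac{(\log N)^{\delta/(1+\delta)}}{(\log\log N)^2}\to\infty.$$

For $k\le(1-\delta)k_*$, it gives $\Psi^2\le CkN^{-1/k}\le C(\log N)^{-\delta/(1-\delta)}\to0$. Apply Theorems 1 and 2. □

**Remark 1.** The threshold $k=(1+o(1))k_*$ is equivalent to $n=k^{(1+o(1))k}\log p$. The loss is caused by the vote. By Lemmas 3 and 4, the point at the last level $\lambda_l\ge R\tau$ of the same complete path has error at most $C\sqrt{k\log p/n}$.

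**Remark 2.** Suppose that $S$ is regular and all $k$ magnitudes lie in $[a/\rho,a]$. By Lemma 5, a complete path gives size $k$ at least $h^{-1}\log(a/(\rho\tau))-C$ votes, and any other size at most $h^{-1}\log\rho+C$. Under Assumption 1, the correct size is therefore elected when $n\ge C\rho^4k\log p$. The synthetic signals in [5] are shifted away from zero, which keeps $\rho$ small. This is consistent with the good performance reported there.

**Remark 3.** Theorem 2 fails if the first point of the elected size is used without refitting. Take $\Sigma=I$, $\theta=(2t,t,0,\dots,0)$ with $t>0$, and the MCP with $\beta\zeta>1$. Size two is elected by Remark 2. By (7), it first occurs at a level $\lambda\in[\beta t-o(1),t+o(1)]$. There, up to $o(1)$, the entry $\theta_j$ is multiplied by

$$\min\{1,\ \zeta(1-\lambda/|\theta_j|)_+/(\zeta-1)\}.$$

The factors for the two entries stay a positive distance apart, so the direction is inconsistent already for $k=2$.

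Table 1 compares the sample complexities.

**Table 1.** Measurements for accuracy $\delta$, under the assumptions of each cited result.

| Choice of $\lambda$ | Regime | Sample complexity | Reference |
|---|---|---|---|
| Prescribed | As stated there | $O(k\delta^{-2}\log p)$ | [3,5] |
| Vote, geometric grid | $k$ fixed, $\delta\to0$ | $\Theta(\delta^{-2k}\log p)$ | Corollary 1 |
| Vote, geometric grid | $\delta$ fixed, $k\to\infty$ | $k^{(1+o(1))k}\log p$ | Corollary 1 |
| Vote, grid $\lambda_0l^{-1/\gamma}$, refit | $\Sigma=I$, $k$ fixed, $\delta\to0$ | $\Theta(k^{1+2/\gamma}\delta^{-2}\log p)$ | Theorem 3 |

### 3.3. Algorithms for (2)

The Newton-type methods of [3,7,8] solve $u=\mathcal T_\lambda(u+d)$, where $\mathcal T_\lambda$ is a thresholding operator with threshold $\lambda$. For the $\ell_1$, $\ell_q$, $\ell_0$, capped-$\ell_1$, SCAD and MCP penalties, this operator is odd, vanishes on $(-\lambda,\lambda)$, and satisfies $0\le t-\mathcal T_\lambda(t)\le\lambda$ for $t\ge0$. Hence (A1) and (A2) hold with $K=1$. The last four penalties also satisfy (A3) for a suitable $K$. For $\ell_0$ and $\ell_q$, the threshold is proportional to a power of the penalty parameter, so the grid remains geometric.

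The algorithm of [5] uses the weighted active set $\{j:|wu_j+(1-w)d_j|>\lambda\}$ with $w\in(0,1)$. At a fixed point, each coordinate satisfies one of the following:

- $u_j=0$ and $|d_j|\le\lambda/(1-w)$;
- $d_j=0$ and $|u_j|>\lambda/w$;
- $d_j=\lambda\operatorname{sign}(u_j+d_j)-u_j/\zeta$ and $\lambda\le|u_j+d_j|\le\zeta\lambda$.

The last case forces $|u_j|\le\zeta\lambda$, $|d_j|\le\lambda$ and $u_jd_j\ge0$. Thus (A1)–(A3) hold with $K=\max\{\zeta,1/(1-w)\}$. Our results cover this algorithm when its inner loops end at fixed points. We make no claim about unconverged iterates that violate Definition 1.

Complete paths of stationary points of (2) exist w.h.p. when $K$ is large enough. To see this, minimize (2) over $M$-sparse vectors. The minimizer is stationary on its support, and comparison with $\theta$ gives

$$\Delta^tG\Delta\le2\langle g,\Delta\rangle+k\zeta\lambda^2.$$

This yields (5) and (6). For $\lambda\ge C\tau$, the size is therefore at most $Ck<M$, so the minimizer is stationary in every coordinate.

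## 4. Examples

In this section, $\Sigma=I$, and (A1) and (A2) hold with $K=1$. The sizes on the path are capped at $M'$, where

$$k<M'\le M,\qquad M'\log(ep/M')=o(n).$$

The original cap $M'=M$ is allowed when $p=n^{1+o(1)}$.

Put $z=\theta+g$, and let $z_1^*\ge z_2^*\ge\cdots$ be its ordered moduli, with $z_0^*=\infty$. Define $\theta_i^*$ similarly. Given $\xi$, the entries of $g$ off $S$ are i.i.d. $\mathcal N(0,\|\xi\|_2^2/n^2)$. Their ordered moduli satisfy, uniformly in $i\le2M'$,

$$\nu_i=(1+o_P(1))\sqrt{2(1-\alpha^2)\log(p/i)/n}.\tag{14}$$

This follows from the Gaussian tail, because the order statistics of $p-k$ uniform variables satisfy $\sup_i|\log(pU_{(i)}/i)|=O_P(1)$. Note that $\nu_i\le z_i^*\le\nu_{i-k}$ for $i>k$. We write

$$\omega=\sqrt{2(1-\alpha^2)}\,\tau.$$

**Lemma 6.** *W.h.p., uniformly over all points of size $\ell\le M'$ admissible at a level $\lambda$,*

$$(1-o(1))z_{\ell+1}^*\le\lambda\le(1+o(1))z_\ell^*.$$

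**Proof.** Write $u+d=z+e$ with $e=(I-G)\Delta$. The moduli of $z+e$ are at least $\lambda$ on the support and at most $\lambda$ elsewhere. If $\ell\le\sqrt{k/\tau}$, then (7) gives $\|e\|_\infty=o(\lambda)$, and the claim follows.

Otherwise, $k=o(\ell)$. By the two-sided Gaussian singular value bounds [14] and a union bound, w.h.p. all principal submatrices of $G-I$ of order $3M'$ have norm $o(1)$. Lemma 3 then gives $\|e_J\|_2=o(\lambda\sqrt\ell)$ for $|J|\le\ell$. So all but fewer than $\ell/2$ entries of $e$ are $o(\lambda)$. Hence

$$z^*_{\lceil\ell/2\rceil}\ge(1-o(1))\lambda,\qquad z^*_{2\ell}\le(1+o(1))\lambda.$$

By (14), the ratio of these two order statistics tends to one. □

### 4.1. Power-Law Signals

The vote also fails on a standard model of compressible signals.

**Proposition 1.** *In the setting of this section, fix $r>1$ and $\beta>\sqrt3/2$. Let $x_j\propto j^{-r}$ for $j\le k$, where $k\tau\to0$ and $k^r\tau\to\infty$. W.h.p., every path with $\lambda_T\le2^{-r}\|\theta\|_\infty$ elects size one. Its output $u$ therefore has $\tan\angle(u,x)\ge2^{-r}$.*

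The values $\beta=0.95$ of [3] and $\beta\approx0.9$ of [7] both qualify.

**Proof.** Put $j_1=2$ and $j_{i+1}=\lfloor3j_i/2\rfloor$, and stop at the first index with $|\theta_{j_i}|<\omega/2$. This index is below $k$. The magnitudes along this sequence decrease geometrically and are at least $c\omega$. Since $Eg_j^2\le C/n$,

$$\sum_iE(g_{j_i}/\theta_{j_i})^2\le C/(n\omega^2)\to0.$$

The values $|z_{j_i}|$ thus run from $z_2^*$ to below $\nu_1$, with consecutive ratios at most $(3/2)^r+o_P(1)$. By (14), consecutive ratios among $\nu_1,\dots,\nu_{M'+1}$ tend to one. It follows that

$$\max_{2\le\ell\le M'}z_\ell^*/z_{\ell+1}^*\le(3/2)^r+o_P(1).$$

Also, $z_1^*/z_2^*\to2^r$ and $\lambda_0\ge(1-o(1))z_1^*$. By Lemma 6, size one receives at least $rh^{-1}\log2-1-o(1)$ votes. Any other size receives at most $rh^{-1}\log(3/2)+1+o(1)$. Since $2h<\log(4/3)$, size one wins. □

### 4.2. Power Grids

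A natural repair is to place more grid points at small levels. This restores the exponent $1/2$, but loses a power of $k$.

**Theorem 3.** *In the setting of this section, fix $k\ge2$ and $\gamma>0$, and assume $M'\le\sqrt p$. Use the grid $\lambda_l=\lambda_0l^{-1/\gamma}$, run down to $\lambda_T\le(1+o(1))\omega$. Let $\tilde u$ be the least-squares fit on the support of any point of the elected size. Then, for every $k$-sparse signal,*

$$\|\tilde u-\theta\|_2\le(\Gamma+o_P(1))\,\omega,\qquad \Gamma^2=\max_{1/k\le t\le1}\sum_{i=1}^{k-1}\max\{t,1-it\}^{-2/\gamma}.$$

*For every $\Gamma'<\Gamma$, some $k$-sparse signal has $\|\tilde u-\theta\|_2\ge\Gamma'\omega$ w.h.p. Moreover,*

$$(k/2)^{1+2/\gamma}\le\Gamma^2\le k^{1+2/\gamma}.$$

Such paths exist for (2). For any fixed $\delta>0$ and $\lambda\ge(1+\delta)\omega$, the minimizer over vectors supported in $S$ has $|d_j|\le\nu_1+o(\lambda)<\lambda$ off $S$, so it is stationary.

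**Proof.** Put $\phi_j=(\omega/\max\{\theta_j^*,\omega\})^\gamma$ for $j\le k+1$. Then $\phi_1\to0$ and $\phi_{k+1}=1$. Since $\|g_S\|_2=o_P(\omega)$, (14) gives

$$z_j^*=(1+o_P(1))\max\{\theta_j^*,\omega\}\qquad(j\le k+1).$$

Divide all vote counts by $(\lambda_0/\omega)^\gamma$, which tends to infinity. By Lemma 6, a size $j\le k$ receives $\phi_{j+1}-\phi_j+o_P(1)$. Each size $\ell>k$ receives $o_P(1)$, uniformly in $\ell$, because (14) gives $z^*_{\ell+1}\ge c\omega$ and $z_\ell^*/z^*_{\ell+1}\to1$.

Let $t\ge1/k-o(1)$ be the largest increment of $(\phi_i)$. The elected size $j$ has increment $t-o_P(1)$. Hence

$$\phi_i\ge\max\{t,1-(k+1-i)t\}-o_P(1)\qquad(j<i\le k),$$

and so $\sum_{i>j}(\theta_i^*)^2\le(\Gamma^2+o_P(1))\omega^2$.

The ratio $\theta_j^*/\max\{\theta_{j+1}^*,\omega\}$ is bounded away from one. By (7), every point of size $j$ is therefore supported on the set $U$ of the $j$ largest magnitudes. Finally,

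$$\tilde u-\theta_U=(G_{UU})^{-1}\big(g_U+G_{U,S\setminus U}\,\theta_{S\setminus U}\big)=o_P(\omega).$$

This proves the upper bound.

Conversely, fix $t\in[1/k,1)$ and $0<\delta<1-t$. Choose the magnitudes so that

$$\phi_i=\max\{t+\delta,\ 1-(k+1-i)t\}\qquad(2\le i\le k),$$

with $\theta_1^*$ determined by the normalization. The first increment tends to $t+\delta$, and the others are at most $t$. Size one is elected, so the squared error is at least $\omega^2\sum_{i=2}^k\phi_i^{-2/\gamma}$. Let $\delta\to0$ and optimize over $t$.

The upper bound on $\Gamma^2$ follows from $t\ge1/k$. For the lower bound, take $t=2/k$. At least $k/2$ terms then equal $(k/2)^{2/\gamma}$. □

## 5. Conclusions

We have determined the worst-case error of the majority vote for MCP least squares in Gaussian 1-bit CS, in the range $k=o(\sqrt{n/\log p})$. On complete geometric paths with regular supports, the last point of the elected size has worst-case error of order $\min\{1,\Psi\}$, and no other point of that size improves this order. For growing $k$, the threshold for consistency is $n=k^{(1+o(1))k}\log p$. The rate $\sqrt{k\log p/n}$, which is available at a prescribed parameter, therefore cannot be extended to this data-driven rule without further assumptions on the signal.
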